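\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\qed}{\hfill $\square$}
\newenvironment{proof}{\noindent {\bf Proof.}\ }{\qed\par\vskip 4mm\par}

\DeclareMathOperator{\PoA}{PoA}
\DeclareMathOperator{\PoS}{PoS}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\OPT}{OPT}

\title{Multilevel Network Games: Tight Bounds and Non-Existence of Pure Equilibria in the SUM-Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the multilevel network game of Abshoff, Cord-Landwehr, Jung, and Skopalik, each of the $n$ nodes of a connected graph may pay a price $\alpha$ to become a gateway.
Gateways communicate at distance $0$, and at least one gateway must remain open.
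We study pure Nash equilibria of the SUM-game, in which a node also pays the sum of its communication distances.
For every $\alpha>n-1$, we show that the price of anarchy and the price of stability are both $\Theta(1+\min\{\sqrt{\alpha},\,n^{3/2}/\sqrt{\alpha}\})$, in the worst case over graphs that have an equilibrium.
This replaces the known upper bound $\mathcal{O}(\sqrt{\alpha})$ by a tight one and corrects the claim that the price of anarchy is constant for $\alpha\geq n(n-1)$.
For $1\leq\alpha=o(n^{3/2})$, we determine the price of anarchy up to a factor $1+o(1)$.
We also answer the open existence question: whenever $n-1<\alpha\leq n^2/160$, some graph has no equilibrium, whereas for $\alpha\geq n^2/4$ every graph has one.
\end{abstract}

\section{Introduction}
A fast backbone can shorten the routes of a slow network considerably, provided that the two are linked at the right places.
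If these links are bought by individual nodes, each buyer compares the price with its own savings and ignores the traffic of everybody else.
The outcome may then be far from optimal, and it is not clear that a stable outcome exists at all.

Abshoff, Cord-Landwehr, Jung, and Skopalik~\cite{ACJS14} introduced multilevel network games to study this situation.
For the sum of distances, they found the order of the worst-case loss as long as the price of a link is at most $n-1$, where $n$ is the number of nodes.
We find it for all larger prices, both for the worst and for the best equilibrium.

\paragraph{Model and Notations.}
We use the model of~\cite{ACJS14}.
The players are the $n\geq 2$ nodes of a connected undirected graph $G=(V,E)$ with hop distance $d$.
A strategy profile is a non-empty set $S\subseteq V$ of \emph{gateways}, each of which pays $\alpha>0$.
It induces the communication distances
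\[
\delta_S(u,v):=\min\{d(u,v),\ d(u,S)+d(v,S)\}.
\]
In the \emph{SUM-game}, node $v$ has private costs $c_v(S):=\alpha|S\cap\{v\}|+\sum_{u\in V}\delta_S(v,u)$.
The social costs are $c(S):=\sum_v c_v(S)$, and $\OPT$ is their minimum over all profiles.

A node \emph{opens} by joining $S$ and \emph{closes} by leaving it.
A profile is a (pure) \emph{Nash equilibrium} (NE) if no such move strictly lowers the costs of the moving node.
As in~\cite{ACJS14}, a sole gateway may not close.
Without this rule, the empty set would be a NE of every graph.
We write $x^+:=\max\{x,0\}$.

\paragraph{Our Questions.}
We ask for which prices every graph has a NE, and how good equilibria are when they exist.
For a graph with a NE, the \emph{price of anarchy}~\cite{KP99} divides the social costs of the most expensive NE by $\OPT$, and the \emph{price of stability}~\cite{ADKTWR04} does the same for the cheapest NE.
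By $\PoA(n,\alpha)$ and $\PoS(n,\alpha)$ we denote the maxima of these ratios over all connected $n$-node graphs that have a NE.
The complete graph always has one, so $1\leq\PoS(n,\alpha)\leq\PoA(n,\alpha)$.
All constants hidden in $\mathcal{O}$, $\Omega$, and $\Theta$ are absolute.

\paragraph{Related Work.}
The model descends from the network creation games of Fabrikant et al.~\cite{FLMPS03} and Demaine et al.~\cite{DHMZ07}, in which nodes buy edges to reduce their total or maximum distance.
The thesis of Cord-Landwehr~\cite{CL16} treats several variants.
Two recent preprints show that the price of anarchy of the classical games is unbounded~\cite{Sch26,Sum26}.
These results do not transfer to our setting, where the graph is fixed and each node has two strategies.

The closest work is~\cite{ACJS14}, and we know of no later improvement of its bounds.
We quote it in the numbering of its arXiv version.
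For $\alpha\leq n-1$, the profile $S=V$ is both optimal and a NE, so the price of stability is $1$.
Theorem~2.11 of~\cite{ACJS14} states that the price of anarchy is $1$ for $\alpha<1$, that it is $\Theta(n/\sqrt{\alpha})$ for $1\leq\alpha\leq n-1$ and $\mathcal{O}(\sqrt{\alpha})$ for $n-1<\alpha<n(n-1)$, and that it is $1$ for $\alpha\geq n(n-1)$.
The abstract announces $\Theta(\sqrt{\alpha})$ in the third range, but no lower bound is proved there.
We will see that this announcement holds only for $\alpha=\mathcal{O}(n^{3/2})$ and that the claim for the fourth range is incorrect.
The proof of the latter (Lemma~2.16) takes the social costs of a single gateway to be $\alpha+n(n-1)$, which is true only in the complete graph.

The same paper proves that a NE exists if $\alpha>n\diam(G)$ and constructs cycles of improving moves.
It leaves the existence of equilibria open for $n-1<\alpha<n(n-1)$.
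It also analyzes a MAX-game, which we do not consider.

\paragraph{Our Results.}
For every $\alpha>n-1$, we show that the price of anarchy is $\Theta(1+\min\{\sqrt{\alpha},n^{3/2}/\sqrt{\alpha}\})$ and that the price of stability has the same order (Theorem~\ref{thm:main}, Table~\ref{tab:results}).
Both rise to $\Theta(n^{3/4})$ at $\alpha=n^{3/2}$, are still $\Theta(\sqrt{n})$ at $\alpha=n^2$, and become constant only for $\alpha=\Omega(n^3)$.
In particular, the price of stability jumps from $1$ at $\alpha=n-1$ to $\Theta(\sqrt{n})$ at $\alpha=n$.

For $1\leq\alpha=o(n^{3/2})$, we also find the leading constant of the price of anarchy (Theorem~\ref{thm:sharp}).
It depends on the integer
\[
\rho:=\max\{r\geq 1:\ \lfloor (r+1)^2/4\rfloor\leq\alpha\},
\qquad\text{for which}\quad 2\sqrt{\alpha}-2<\rho\leq 2\sqrt{\alpha}.
\]

Concerning existence, we give a graph without a NE whenever $n-1<\alpha\leq n^2/160$, and even a tree if in addition $\alpha>2(n-1)$ (Theorem~\ref{thm:noNE}).
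For $\alpha\geq n^2/4$, a NE always exists (Proposition~\ref{prop:exists}).
For large $n$, the lower end of the non-existence range is therefore exact, and its upper end is optimal up to a constant factor.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
\textbf{Range} & \textbf{PoA in \cite[Thm.~2.11]{ACJS14}} & \textbf{PoA} & \textbf{PoS}\\ \hline
$1\leq\alpha\leq n-1$ & $\Theta(n/\sqrt{\alpha})$ & $(1+o(1))\rho n/\alpha$ & $1$ \cite{ACJS14}\\
$n-1<\alpha\leq n^{3/2}$ & $\mathcal{O}(\sqrt{\alpha})$ & $\Theta(\sqrt{\alpha})$ & $\Theta(\sqrt{\alpha})$\\
$n^{3/2}<\alpha<n(n-1)$ & $\mathcal{O}(\sqrt{\alpha})$ & $\Theta(n^{3/2}/\sqrt{\alpha})$ & $\Theta(n^{3/2}/\sqrt{\alpha})$\\
$n(n-1)\leq\alpha<n^3/2$ & claimed to be $1$ & $\Theta(n^{3/2}/\sqrt{\alpha})$ & $\Theta(n^{3/2}/\sqrt{\alpha})$\\
$n^3/2\leq\alpha$ & claimed to be $1$ & $1$ & $1$
\end{tabular}
\caption{Earlier and new bounds for the SUM-game.}
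\label{tab:results}
\end{table}

\section{The SUM-Game}
We begin with a formula for the incentives of a node and with estimates of the social optimum.
For a profile $T$ and a node $v\notin T$, the \emph{gain} of $v$ is
\[
g_v(T):=\sum_{u\in V}\bigl(\delta_T(v,u)-\delta_{T\cup\{v\}}(v,u)\bigr).
\]
A profile $S$ is a NE if and only if $g_v(S)\leq\alpha$ for all $v\notin S$ and, in case $|S|\geq 2$, also $g_v(S\setminus\{v\})\geq\alpha$ for all $v\in S$.
We abbreviate
\[
\varphi(r):=\sum_{j\geq 0}(r-2j)^+=\lfloor (r+1)^2/4\rfloor\geq r^2/4 .
\]

\begin{lemma}
\label{lem:gain}
Let $T$ be a profile, $v\notin T$, and $r:=d(v,T)$. Then
\[
g_v(T)=\sum_{u\in V}\min\bigl\{r,\ (d(v,u)-d(u,T))^+\bigr\}.
\]
The nodes of a shortest path from $v$ to $T$ contribute $\varphi(r)$ to this sum, and $\varphi(r)\leq g_v(T)\leq (n-1)r$.
\end{lemma}
\begin{proof}
When $v$ opens, its communication distance to $u$ drops from $\min\{d(v,u),r+d(u,T)\}$ to $\min\{d(v,u),d(u,T)\}$.
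The difference is the stated summand, which is at most $r$ and vanishes for $u=v$.
On a shortest path from $v$ to $T$, the node at distance $j$ from $T$ contributes $(r-2j)^+$.
\end{proof}

For a single gateway $t$, the triangle inequality gives
\begin{equation}
\label{eq:single}
\delta_{\{t\}}=d
\qquad\text{and}\qquad
g_v(\{t\})=\sum_{u\in V}(d(v,u)-d(t,u))^+ .
\end{equation}

Let $\beta:=\min\{\alpha,2(n-1)\}$, and let $M:=n(n-1)-2|E|$ be the number of ordered pairs of distinct non-adjacent nodes.
The last bound of the next lemma adapts the idea of counting along a longest shortest path, which is used for the MAX-game in~\cite[Lemma~3.5]{ACJS14}.

\begin{lemma}
\label{lem:optLower}
For $\alpha\leq n-1$, we have $\OPT=n\alpha$. For $\alpha>n-1$, we have
\[
\OPT\geq\max\Bigl\{n(n-1),\ \frac{\beta M}{n-1},\ \frac{\diam(G)\sqrt{n\alpha}}{6}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Every node pays at least $\min\{\alpha,n-1\}$, and $c(V)=n\alpha$.
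This gives the first claim, which is~\cite[Lemma~2.3]{ACJS14}, and the bound $n(n-1)$.

Now let $\alpha>n-1$ and let $S$ be a profile with $k$ gateways.
A gateway pays at least $\alpha+n-k$.
A non-gateway $v$ has communication distance at least $1$ to every other node, and at least $2$ unless that node is a neighbor or a gateway.
Hence it pays at least $2(n-1)-k-\deg(v)$.
Summing up and using $n\geq M/(n-1)$, we get
\[
c(S)\geq k\alpha+2(n-k)(n-1)-2|E|\geq n\bigl(\beta-(n-1)\bigr)+M\geq\frac{\beta M}{n-1}.
\]

Finally, fix a shortest path $P$ with $N:=\diam(G)+1$ nodes.
Any node of $G$ is within distance $i-1$ of at most $2i-1$ nodes of $P$.
For every $v$, we have $\delta_S(v,x)\geq d(x,S\cup\{v\})$ and $|S\cup\{v\}|\leq 2k$.
So at least $N-2k(2i-1)$ nodes $x\in P$ satisfy $\delta_S(v,x)\geq i$, and
\[
\sum_{x\in P}\delta_S(v,x)\geq\int_1^\infty\bigl(N-2k(2y-1)\bigr)^+\,\mathrm{d}y=\frac{((N-2k)^+)^2}{8k}.
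\]
If $k\leq N/4$, this yields $c(S)\geq k\alpha+nN^2/(32k)\geq N\sqrt{n\alpha/8}$.
Otherwise, $c(S)\geq N\alpha/4\geq N\sqrt{n\alpha/32}$, because $\alpha\geq n/2$.
\end{proof}

\begin{lemma}
\label{lem:optUpper}
Suppose that $V$ is partitioned into $q$ parts, each of which is the node set of a path or has pairwise distances at most $\kappa$ in $G$.
If the paths have $N$ nodes in total, then $\OPT\leq 2\kappa n^2+q\alpha+3N\sqrt{n\alpha}$.
\end{lemma}
\begin{proof}
Let $\tau:=\lceil\sqrt{\alpha/n}\,\rceil$.
On each path, open the nodes at positions $1,\tau+1,2\tau+1,\ldots$, and in each other part open one node.
The resulting set $S$ satisfies $|S|\leq q+N/\tau$ and $\sum_u d(u,S)\leq\kappa n+N\sqrt{\alpha/n}$.
The claim follows from $c(S)\leq\alpha|S|+2n\sum_u d(u,S)$.
\end{proof}

Already these facts show that equilibria need not be optimal for $\alpha\geq n(n-1)$.
On the $n$-node path with $\alpha=n^2$, all gains are below $\alpha$, so the equilibria are the profiles with one gateway.
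They cost $\Theta(n^3)$, whereas $\OPT=\mathcal{O}(n^{5/2})$.

\subsection{Existence of Equilibria}
Suppose that most nodes are concentrated at the end of a path.
The gateway nearest to them gains nothing from them, so it stays open only if the next gateway is far away.
A node halfway between the two gateways does gain from them, and therefore opens.
We make this conflict precise and use it twice, first for non-existence and later for the price of stability.

A \emph{heavy tail} of $G$ consists of a set $A$ with $|A|\geq 5n/6$ and a path $p_1,\ldots,p_\ell$ such that
\begin{itemize}
\item $A$ is a clique (\emph{type} $\kappa=1$) or an independent set (\emph{type} $\kappa=2$),
\item every node of $A$ is adjacent to $p_1$, and
\item for $1\leq i\leq\ell$, the node $p_i$ is the only node at distance $i$ from $A$.
\end{itemize}
Distinct nodes of $A$ have distance $\kappa$.
We call $h(v):=d(v,A)$ the \emph{depth} of $v$, so the tail consists of the nodes of depth at most $\ell$.
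For every node $s$ of the tail,
\begin{equation}
\label{eq:depth}
d(s,v)=h(v)-h(s)\qquad\text{whenever } h(v)>h(s).
\end{equation}
Indeed, all nodes of $A$ have distance $1+d(p_1,v)$ to a node $v\notin A$, and a shortest path from $A$ to $v$ visits every $p_i$ with $i<h(v)$.

\begin{lemma}
\label{lem:tail}
Let $n\geq 6$, let $G$ have a heavy tail of type $\kappa$, and let $\alpha>\kappa(n-1)$.
If a NE $S$ contains a node of the tail, then $|S|=1$.
\end{lemma}
\begin{proof}
Assume $|S|\geq 2$.
Let $s$ be a gateway of least depth, which lies in the tail, and put $T:=S\setminus\{s\}$ and $\gamma:=d(s,T)$.
As $s$ does not close, $\alpha\leq g_s(T)\leq(n-1)\gamma$, and hence $\gamma>\kappa$.
Thus no other gateway has the same depth as $s$.
By~\eqref{eq:depth}, the least depth of a node in $T$ is $h(s)+\gamma$.

For every $u\in A$, we have $d(s,u)\leq h(s)+\kappa<h(s)+\gamma=d(u,T)$.
So $A$ contributes nothing to $g_s(T)$, and Lemma~\ref{lem:gain} gives
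\[
\alpha\leq g_s(T)\leq\gamma n/6 .
\]
It follows that $\gamma>6\kappa(n-1)/n\geq 5\kappa$, and therefore $\gamma\geq 4\kappa+2$.

Take a shortest path from $s$ to $T$.
By~\eqref{eq:depth}, the depth increases in each of its steps.
Let $w$ be its node at distance $j:=\lfloor\gamma/2\rfloor$ from $s$.
Then $d(w,S)=j$ and $h(w)=h(s)+j$.
Every $u\in A$ satisfies
\[
d(w,u)-d(u,S)\geq (h(s)+j)-(h(s)+\kappa)\geq\frac{\gamma-1}{2}-\kappa\geq\frac{\gamma}{4}.
\]
Since also $j\geq\gamma/4$, we get $g_w(S)\geq\frac{5n}{6}\cdot\frac{\gamma}{4}>\frac{\gamma n}{6}\geq\alpha$.
So $w$ improves by opening, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:noNE}
For $n-1<\alpha\leq n^2/160$, there is a connected $n$-node graph on which the SUM-game has no NE.
If in addition $\alpha>2(n-1)$, there is such a tree.
\end{theorem}
\begin{proof}
The assumption forces $n\geq 100$.
For $\ell:=\lfloor n/6\rfloor\geq 16$, we thus have $\ell^2/4\geq(0.95n)^2/144>\alpha$.
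Choose $\kappa\in\{1,2\}$ with $\alpha>\kappa(n-1)$, and let $G$ consist only of a heavy tail of type $\kappa$ with path $p_1,\ldots,p_\ell$ and $|A|=n-\ell$.
For $\kappa=2$, this is a tree.
By Lemma~\ref{lem:tail}, a NE would consist of a single gateway $s$.
Let $i:=h(s)$.

If $i\geq\ell/3$, consider a node of $A$.
It gains $\varphi(i)$ from its shortest path to $s$ and $i$ from each of $p_{i+1},\ldots,p_\ell$.
In total, this is at least
\[
\frac{i^2}{4}+i(\ell-i)=\frac{\ell^2+(3i-\ell)(\ell-i)}{4}\geq\frac{\ell^2}{4}>\alpha .
\]
If $i<\ell/3$, then $p_\ell$ gains at least $\ell-i-2\geq\ell/4$ from each node of $A$, and $|A|\ell/4\geq\ell^2/4>\alpha$.
In both cases, $\{s\}$ is not a NE.
\end{proof}

The range of Theorem~\ref{thm:noNE} cannot be extended to any $\alpha\leq n-1$, where $S=V$ is a NE.
At its other end, only the constant can be improved.

\begin{proposition}
\label{prop:exists}
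Let $\alpha\geq n^2/4$ and let $s$ be a node that maximizes $\sum_u d(s,u)$. Then $\{s\}$ is a NE.
\end{proposition}
\begin{proof}
Let $v\neq s$ and $r:=d(v,s)$.
By~\eqref{eq:single} and the choice of $s$,
\[
g_v(\{s\})-g_s(\{v\})=\sum_u\bigl(d(v,u)-d(s,u)\bigr)\leq 0 .
\]
The sum of the two gains is $\sum_u|d(v,u)-d(s,u)|$.
Here, the nodes of a shortest path from $v$ to $s$ contribute $2\varphi(r)$, and every other node contributes at most $r$.
Hence
\[
2g_v(\{s\})\leq\frac{(r+1)^2}{2}+(n-r-1)(r+1)=\frac{n^2-(n-r-1)^2}{2}\leq 2\alpha .
\]
\end{proof}

\subsection{Price of Anarchy and Price of Stability}
This section is devoted to the following two theorems.

\begin{theorem}
\label{thm:main}
In the SUM-game, for all $\alpha>n-1$, both $\PoA(n,\alpha)$ and $\PoS(n,\alpha)$ are
\[
\Theta\Bigl(1+\min\Bigl\{\sqrt{\alpha},\ \frac{n^{3/2}}{\sqrt{\alpha}}\Bigr\}\Bigr).
\]
For $\alpha\geq n^3/2$, both are equal to $1$.
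\end{theorem}

\begin{theorem}
\label{thm:sharp}
In the SUM-game, for $n\to\infty$ and $1\leq\alpha=o(n^{3/2})$,
\[
\PoA(n,\alpha)=(1+o(1))\,\frac{\rho\,n}{\min\{\alpha,2n\}} .
\]
If also $\alpha\to\infty$, this is $(1+o(1))\max\{2n/\sqrt{\alpha},\sqrt{\alpha}\}$.
\end{theorem}

We prove two upper and two lower bounds and then combine them.
The first upper bound refines the argument of~\cite[Lemma~2.15]{ACJS14} by treating adjacent pairs separately.

\begin{lemma}
\label{lem:upperSmall}
For $\alpha\geq 1$, we have $\PoA(n,\alpha)\leq 1+\frac{\alpha}{n-1}+\frac{\rho(n-1)}{\beta}$.
\end{lemma}
\begin{proof}
Let $S$ be a NE.
Every non-gateway $u$ satisfies $\varphi(d(u,S))\leq g_u(S)\leq\alpha$, so $d(u,S)\leq\rho$ for all $u\in V$.
Since no node improves by opening, every node $v$ has
\[
c_v(S)\leq c_v(S\cup\{v\})=\alpha+\sum_u\min\{d(v,u),d(u,S)\}.
\]
Summing over $v$ gives $c(S)\leq n\alpha+2|E|+\rho M$.

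If $\alpha\leq n-1$, this is at most $n\alpha+\rho n(n-1)$, and $\OPT=n\alpha=n\beta$.
If $\alpha>n-1$, Lemma~\ref{lem:optLower} gives $(n\alpha+2|E|)/\OPT\leq\alpha/(n-1)+1$ and $\rho M/\OPT\leq\rho(n-1)/\beta$.
\end{proof}

\begin{lemma}
\label{lem:upperLarge}
For $\alpha>n-1$, we have $\PoA(n,\alpha)\leq 1+12n^{3/2}/\sqrt{\alpha}$.
For $\alpha\geq n^3/2$, we have $\PoA(n,\alpha)=1$.
\end{lemma}
\begin{proof}
Let $S$ be a NE and $D:=\diam(G)$.
The communication distances add up to at most $n^2D$.
If $|S|\geq 2$, then no gateway improves by closing, so $\alpha\leq(n-1)D$ by Lemma~\ref{lem:gain} and hence $\alpha|S|\leq n^2D$.
In every case, $c(S)\leq\alpha+2n^2D$.
The first claim follows from $\OPT\geq\alpha$ and $\OPT\geq D\sqrt{n\alpha}/6$.

For $\alpha\geq n^3/2$, we have $\alpha>(n-1)D$, so $|S|=1$.
All profiles with one gateway have the same social costs $\alpha+\sum_{u,v}d(u,v)\leq\alpha+n\binom{n}{2}\leq 2\alpha$, and all other profiles cost at least $2\alpha$.
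\end{proof}

For the lower bounds we place a single gateway at the end of one leg of a star-like graph, as in~\cite[Lemma~2.14]{ACJS14}.
In contrast to that construction, we use few legs and concentrate the nodes at the ends of the other legs.
This keeps the profile stable and makes the optimum cheap.
If one leg is a heavy tail, it also excludes all good equilibria.

\begin{figure}[t]
\centering
\begin{tikzpicture}[
 peer/.style={circle,fill=white,draw=black,minimum size=6pt,inner sep=0pt},
 gate/.style={circle,fill=blue!50,draw=black,minimum size=6pt,inner sep=0pt}]
\node[circle,draw,minimum size=1.7cm] (A) at (-4.4,0) {$A$};
\node[circle,draw,minimum size=0.9cm] (B) at (4,0) {$B$};
\node[peer,label=below:$p_1$] (a1) at (-2.6,0) {};
\node (ad) at (-1.3,0) {$\cdots$};
\node[peer,label=below:{$z=p_\ell$}] (z) at (0,0) {};
\node (bd) at (1.3,0) {$\cdots$};
\node[peer] (b1) at (2.6,0) {};
\node (td) at (0,1) {$\vdots$};
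\node[gate,label=right:$t$] (t) at (0,2) {};
\draw (a1)--(ad)--(z)--(bd)--(b1);
\draw (z)--(td)--(t);
\draw (A.30)--(a1) (A.0)--(a1) (A.330)--(a1);
\draw (B.140)--(b1) (B.180)--(b1) (B.220)--(b1);
\end{tikzpicture}
\caption{The graph of Lemma~\ref{lem:lowerPoS}. Each of $A$, $B$, and $t$ has distance $\ell$ from $z$. The profile $\{t\}$ is a NE, and no NE brings $A$ and $B$ closer than $\ell$.}
\label{fig:pos}
\end{figure}

\begin{lemma}
\label{lem:lowerPoS}
For sufficiently large $n$ and $n-1<\alpha\leq n^3$, there is a connected $n$-node graph that has a NE and whose price of stability is $\Omega(\min\{\sqrt{\alpha},n^{3/2}/\sqrt{\alpha}\})$.
If in addition $\alpha>2(n-1)$, there is such a tree.
\end{lemma}
\begin{proof}
Let $\ell:=\lfloor\min\{\sqrt{\alpha},n\}/36\rfloor$, which is at least $2$ for large $n$, and choose $\kappa\in\{1,2\}$ with $\alpha>\kappa(n-1)$.
Attach three legs of $\ell$ edges each to a center $z$ (cf.\ Figure~\ref{fig:pos}).
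Call the end of one leg $t$.
Replace the other two ends by sets $A$ and $B$, whose nodes are all adjacent to the preceding node of the respective leg.
Both sets are cliques if $\kappa=1$.
If $\kappa=2$, they are independent sets and the graph is a tree.
There are $3\ell-1$ nodes outside $A\cup B$.
We take $|A|=\lceil 5n/6\rceil$, which leaves $|B|\geq n/6-3\ell\geq n/12$.

First, we show that $\{t\}$ is a NE.
The diameter is $2\ell$, and every node of $A\cup B$ has distance $2\ell$ from $t$.
By~\eqref{eq:single}, these nodes contribute to no gain.
Hence $g_v(\{t\})\leq 3\ell\cdot 2\ell\leq\alpha$ for all $v\neq t$.

Next, let $S$ be any NE, $a\in A$, and $b\in B$.
If $|S|=1$, then $\delta_S(a,b)=2\ell$.
Otherwise, we apply Lemma~\ref{lem:tail} to the heavy tail formed by $A$ and its leg up to $z$.
It contains no gateway, so $d(a,S)>\ell$ and $\delta_S(a,b)\geq\ell$.
In both cases,
\[
c(S)\geq 2|A||B|\ell\geq n^2\ell/8 .
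\]

Finally, the nodes outside $A\cup B$ can be partitioned into two paths.
Lemma~\ref{lem:optUpper} gives $\OPT\leq 4n^2+4\alpha+9\ell\sqrt{n\alpha}$.
Because $\alpha\leq n^3$, we have $\alpha\leq\min\{\sqrt{\alpha},n\}\sqrt{n\alpha}=\mathcal{O}(\ell\sqrt{n\alpha})$.
Therefore
\[
\frac{c(S)}{\OPT}=\Omega\Bigl(\frac{n^2\ell}{n^2+\ell\sqrt{n\alpha}}\Bigr)
=\Omega\Bigl(\min\Bigl\{\sqrt{\alpha},\ n,\ \frac{n^{3/2}}{\sqrt{\alpha}}\Bigr\}\Bigr).
\]
The term $n$ can be dropped, since the smaller of the other two is at most $n^{3/4}$.
\end{proof}

\begin{lemma}
\label{lem:lowerSharp}
For $n\to\infty$ and $1\leq\alpha=o(n^{3/2})$, we have $\PoA(n,\alpha)\geq(1-o(1))\,\rho n/\min\{\alpha,2n\}$.
\end{lemma}
\begin{proof}
If $\rho=1$, then $\alpha<2$.
As in~\cite[Lemma~2.13]{ACJS14}, one gateway in the complete graph is a NE with social costs above $n(n-1)$, while $\OPT\leq n\alpha$.

Now let $\rho\geq 2$ and $m:=\lceil n^{3/4}/\sqrt{\alpha}\,\rceil$.
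Then $m\to\infty$, $m\rho=\mathcal{O}(n^{3/4})$, and $m\alpha=o(n^{3/2})$.
Take $m+1$ legs of $\lfloor\rho/2\rfloor$ edges each.
If $\rho$ is even, identify their first nodes, and if $\rho$ is odd, join their first nodes into a clique.
Call the last node of one leg $t$.
Replace the last node of each other leg by a clique whose nodes are all adjacent to the preceding node of the leg.
We choose these $m$ end cliques as equal in size as possible and such that the graph has $n$ nodes.

To see that $\{t\}$ is a NE, let $y(u)$ be the distance of $u$ from the first node of its leg, increased by $1/2$ if $\rho$ is odd.
Then $y(u)\leq\rho/2=y(t)$.
Moreover, $d(v,u)\leq y(v)+y(u)$, with equality for nodes on different legs.
Fix $v\neq t$.
A node $u$ outside the leg of $t$ has $d(t,u)=\rho/2+y(u)\geq d(v,u)$ and contributes nothing to $g_v(\{t\})$.
The node $u$ on the leg of $t$ at distance $j$ from $t$ has $y(u)=\rho/2-j$ and contributes at most $\rho-2j$.
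Thus $g_v(\{t\})\leq\varphi(\rho)\leq\alpha$.

Only $\mathcal{O}(m\rho)=o(n)$ nodes lie outside the end cliques, and each end clique has $o(n)$ nodes.
Nodes of different end cliques have distance $\rho$, so $c(\{t\})\geq(1-o(1))\rho n^2$.
On the other hand, $\OPT\leq c(V)=n\alpha$, and Lemma~\ref{lem:optUpper} with $\kappa=1$ gives
\[
\OPT\leq 2n^2+(2m+1)\alpha+\mathcal{O}(m\rho\sqrt{n\alpha})=2n^2+\mathcal{O}(m\alpha\sqrt{n})=(2+o(1))n^2 .
\]
Hence $\OPT\leq(1+o(1))\,n\min\{\alpha,2n\}$, and the claim follows.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
For $n-1<\alpha\leq n^{3/2}$, we have $\beta\geq n-1$ and $\alpha/(n-1)\leq 2\sqrt{\alpha}$.
Lemma~\ref{lem:upperSmall} then gives $\PoA(n,\alpha)\leq 1+4\sqrt{\alpha}$.
Lemma~\ref{lem:upperLarge} provides the upper bound for $\alpha\geq n^{3/2}$ and the value $1$ for $\alpha\geq n^3/2$.
The matching lower bound on $\PoS(n,\alpha)$ is Lemma~\ref{lem:lowerPoS} together with $\PoS(n,\alpha)\geq 1$.
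The latter also covers bounded $n$ and $\alpha>n^3$, where the claimed order is constant.
\qed\par\vskip 4mm

\noindent{\bf Proof of Theorem~\ref{thm:sharp}.}
The lower bound is Lemma~\ref{lem:lowerSharp}.
Since $\rho=\Theta(\sqrt{\alpha})$, we have $\rho n/\min\{\alpha,2n\}=\Theta(\max\{n/\sqrt{\alpha},\sqrt{\alpha}\})=\Omega(\sqrt{n})$.
So the term $1+\alpha/(n-1)=o(\sqrt{n})$ in Lemma~\ref{lem:upperSmall} is negligible, and the remaining term is at most $\rho n/\min\{\alpha,2n\}$.
The second statement follows from $\rho=2\sqrt{\alpha}-\mathcal{O}(1)$.
\qed

\section{Conclusion and Future Work}
Together with the results of~\cite{ACJS14} for $\alpha\leq n-1$, Theorem~\ref{thm:main} determines the order of the price of anarchy and of the price of stability of the SUM-game for every $\alpha$.
The price $n-1$ is a sharp threshold.
Up to it, every graph has an optimal equilibrium.
Immediately above it, for large $n$, some graphs have no equilibrium, and in others even the best equilibrium loses a factor $\Theta(\sqrt{n})$.

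Two constants remain open: the leading constant of the price of anarchy for $\alpha=\Omega(n^{3/2})$, and the least $c\in[1/160,1/4]$ such that $\alpha>cn^2$ guarantees a NE for large $n$.
It would also be interesting to know whether the existence of a NE in a given graph can be decided in polynomial time.

\end{document}
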